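# A Linear Lower Bound for Center-Conform Coresets in ℓ₁

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmel, Guo, Jiang and Krauthgamer (ITCS 2025) showed that the optimal *value* of 1-center in $\ell_1$ is approximated by a subset of dimension-independent size, whereas an arbitrary optimal *center* of a small subset may be poor. Their lower bounds for constant accuracy choose a bad center from among many optimal ones. This leaves open whether favorable tie-breaking restores dimension independence, as it does in $\ell_\infty$.

We show that it does not. For a small absolute constant $\epsilon>0$ and all large $d$, we construct $\Omega(d)$ points in $\ell_1^d$ such that no $(1+\epsilon)$-approximate center of the whole set is even a $(1+d^{-4})$-approximate center of a nonempty proper subset. By Helly's theorem, the size is optimal up to a constant factor.

We also show that for small fixed $\epsilon$, the worst-case size of weak coresets in $\ell_p$ grows polynomially in $1/(p-1)$ as $p\to1$. Our upper bound has exponent $2/3$, and the exponent in our lower bound tends to $1/3$ as $\epsilon\to0$. Finally, we prove the conjecture of Carmel et al. that inputs with a unique optimum may require weak coresets of size $\Omega(d)$ for every fixed $\epsilon<1$, with the optimal leading constant when $\epsilon<1/2$.

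**Keywords and phrases** 1-center, minimum enclosing balls, coresets, $\ell_1$ norm, uniform convexity, lower bounds

## 1 Introduction

A standard way to cluster a large dataset is to select a few of its points, solve the problem on them, and use the solution for the entire input. For 1-center in Euclidean space this works in every dimension: some $\lceil1/\epsilon\rceil$ input points have an optimal center that is a $(1+\epsilon)$-approximation for all the points [4, 5].

Carmel, Guo, Jiang and Krauthgamer [6] studied this approach in $\ell_1$. They found that $\tilde O(1/\epsilon^2)$ points preserve the optimal value, but that $2^{\Omega(d)}$ points may be needed if *every* optimal center of the subset must be good. In their hard instance, a small subset that preserves the value has many optimal centers. Some are bad, but one is optimal for the whole input.

One may therefore hope that the difficulty lies only in the ties. An algorithm could break them carefully, add a small regularizer, or replace $\ell_1$ by a nearby strictly convex norm. We study how much these remedies can achieve.

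### 1.1 Problem setup

For a finite nonempty set $P$ in a normed space $(\mathbb R^d,\|\cdot\|)$, let $\operatorname{cost}(c,P)=\max_{x\in P}\|x-c\|$ and $\operatorname{opt}(P)=\min_c\operatorname{cost}(c,P)$. We call $c$ an *$\alpha$-center* of $P$ if $\operatorname{cost}(c,P)\le\alpha\operatorname{opt}(P)$. The norm is $\ell_1$ unless stated otherwise.

▶ **Definition 1.1** (Weak and Center-Conform Coresets). *A nonempty subset $Q\subseteq P$ is a* weak $\epsilon$-coreset *if*
$$\operatorname{cost}(c,P)\le(1+\epsilon)\operatorname{opt}(Q)\tag{1}$$
*for every optimal center $c$ of $Q$. It is a* center-conform $\epsilon$-coreset *if (1) holds for at least one optimal center of $Q$.*

The first notion is the one used in [6]. The second is due to Brandenberg and König [3]. It models the best possible tie-breaking, performed with full knowledge of $P$. Our hard instances rule out even more.

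▶ **Definition 1.2** (Irreducible Instance). *A set $P$ is* $(\epsilon,\eta)$-irreducible *if no $(1+\epsilon)$-center of $P$ is a $(1+\eta)$-center of a nonempty proper subset of $P$.*

Since $\operatorname{opt}(Q)\le\operatorname{opt}(P)$, the only center-conform $\epsilon$-coreset of such a set is the set itself.

### 1.2 Our results

**Center-conform coresets.** In every norm, Helly's theorem gives a subset $Q$ of at most $d+1$ points with $\operatorname{opt}(Q)=\operatorname{opt}(P)$. An optimal center of $P$ is then optimal for $Q$, so $Q$ is a center-conform $0$-coreset [3, Lemma 2.2]. In $\ell_\infty$ two points suffice, although weak coresets there depend on the dimension [3, Remark 3.5]. Our main result is that in $\ell_1$, Helly's bound is tight up to a constant factor, even for constant $\epsilon$.

▶ **Theorem 1.3.** *For every $\gamma>0$ there is $\epsilon>0$ such that for all sufficiently large $d$, there is an $(\epsilon,d^{-3-\gamma})$-irreducible set of $\Omega_\gamma(d)$ points in $\ell_1^d$.*

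We prove this theorem in Section 2. We know of no earlier lower bound for center-conform coresets in $\ell_1$ that grows with $d$ for fixed $\epsilon>0$. The theorem implies, for example, that the farthest-point construction of [5] must collect $\Omega(d)$ points under every tie-breaking rule, even if it may solve its subproblems with relative error $d^{-3-\gamma}$. We have not optimized $\epsilon$, and it is very small.

The proof first shows that 1-center in $\ell_1$ can simulate a class of linear programs. It then constructs a program in this class for which omitting any constraints forces all near-optimal solutions to violate some constraint by a constant.

**Strictly convex norms.** For $1<p<\infty$ the optimal center in $\ell_p$ is unique, and the two notions in Definition 1.1 coincide. For $1<p\le2$, the argument of [5] combined with uniform convexity [2] gives weak coresets of size $O(1/((p-1)\epsilon^2))$. We show that a polynomial dependence on $1/(p-1)$ is necessary, but that a linear one is not.

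▶ **Theorem 1.4.** *Consider 1-center in $\ell_p^d$, with no restriction on $d$.*

(a) *For every $\gamma>0$ there is $\epsilon>0$ such that for all $p>1$ sufficiently close to $1$, some instance has no weak $\epsilon$-coreset of size less than $(p-1)^{-1/3+\gamma}$.*

(b) *For $1<p\le3/2$ and $0<\epsilon\le1$, every instance has a weak $\epsilon$-coreset of size $O((p-1)^{-2/3}\epsilon^{-4/3})$.*

We prove this theorem in Section 3. Part (a) relies on the inverse-polynomial precision in Theorem 1.3. We do not determine the exact exponent.

**Inputs with a unique optimum.** For $\ell_1$ instances with a unique optimal center, Carmel et al. gave weak $0$-coresets of size $2d$ and a lower bound of $\Omega(\log d)$ for fixed $\epsilon<1$ [6, Theorem 1.4]. They conjectured that the lower bound can be raised to $\Omega(d)$.

▶ **Theorem 1.5.** *Consider instances in $\ell_1^d$ with a unique optimal center.*

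(a) *For $0\le\epsilon<1$, every weak $\epsilon$-coreset of $\{\pm1\}^d$ has at least $(1-\epsilon)d$ points.*

(b) *There is such an instance with $(2-o(1))d$ points that has no proper weak $\epsilon$-coreset for any $\epsilon<1/2$. If $d\ge4$ and $d-2$ is the order of a Hadamard matrix, it has $2d-4$ points.*

We prove this theorem in Section 4, by short arguments that do not use Theorem 1.3.

### 1.3 Related work

Brandenberg and König [3] proved linear lower bounds for specially chosen norms by showing that even the optimal value requires $\Omega(d)$ points. That route is closed in $\ell_1$ by the value-preserving coresets of [6]. The 1-median problem behaves differently, since uniform samples already give small coresets that preserve solutions; see [7] and the references there.

Our use of Hadamard matrices follows the lower bound for $\epsilon=0$ in [6, Appendix A.1]. Our upper bound combines the idea of sampling from a dual solution [6, Section 4] with the greedy step of [5]. Obtaining exponentially different scales from $\pm1$ coefficients is a familiar device in the study of ill-conditioned matrices [1]. Chains in which each link matters only after the preceding ones are standard in lower bounds for convex optimization [8].

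## 2 Center-conform ϵ-coresets in ℓ₁

### 2.1 Reduction from linear programs

A *program* consists of an axis-parallel box $X\subset\mathbb R^D$, an affine objective $f$ to be minimized, and affine constraints $g_1,\dots,g_N\le0$. For $I\subseteq[N]$, define the violations
$$\rho_I(a)=\max\big(\{0\}\cup\{g_i(a):i\in I\}\big),\qquad \rho_{\rm all}=\rho_{[N]}.$$

▶ **Definition 2.1.** *A program is* $(B,U)$-signed *if:*

- *the side lengths of $X$ sum to at most $U$, and $|f|,|g_i|\le U$ on $X$; and*
- *the coordinates are partitioned into $B\ge1$ blocks such that, for each of $f,g_1,\dots,g_N$ and each block, the coefficients on that block lie all in $\{0,1\}$ or all in $\{0,-1\}$.*

*It is* $(\xi,w)$-rigid *if it is feasible, and for every $I\subsetneq[N]$ there is $a^I\in X$ with $\rho_I(a^I)=0$ such that*
$$f(a)+4\rho_I(a)\ge f(a^I)+w\qquad\text{for all }a\in X\text{ with }\rho_{\rm all}(a)\le\xi.\tag{2}$$

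▶ **Lemma 2.2.** *For all $B,U,\xi>0$ there are $\epsilon,C>0$ with the following property. A $(B,U)$-signed, $(\xi,w)$-rigid program with $0<w\le1$ yields an $(\epsilon,\epsilon w)$-irreducible set of at least $N$ points in $\ell_1$, in dimension at most $D+N+C$.*

**Proof.** Constants in this proof depend only on $B,U,\xi$. Translate the program so that $0\in X$ is feasible. For each of $f,g_1,\dots,g_N$, fix a *pattern* in $\{\pm1\}^B$ that gives the sign of its coefficients on each block. Let $E=4U+1$, and let $W\ge\max\{8,E/\xi\}$ be an even integer.

*Indices.* Let $T$ consist of the *heavy* indices $H=\{\pm1\}^B$, each of weight $\mu_h=W$, and $W|H|+2$ *light* indices, each of weight $1$. Name one light index $0$. The total weight $\Gamma$ exceeds $4W$. Put
$$S=\Big\{s\in\{\pm1\}^T:\sum_\tau\mu_\tau s_\tau=0\Big\}.$$
Any choice of signs on $H\cup\{0\}$ extends to a member of $S$, because the remaining $W|H|+1$ signs must sum to an odd number of absolute value at most $W|H|+1$.

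Moreover, $S$ spans $\mu^\perp$. Indeed, let $y$ be orthogonal to $S$. Swapping two opposite light signs shows that $y$ is constant on the light indices. Changing one heavy sign and extending again shows that $y_h=Wy_0$. Thus $y$ is a multiple of $\mu$.

*Functions.* Consider the box $Y=X\times[0,\kappa]^H\times[-V,V]^S$ with variables $(a,u,v)$. Here $\kappa$ is a sufficiently large constant, and $V$ is a sufficiently large constant chosen after $\kappa$. Define linear functions $b_\tau$, $\tau\in T$, with $\pm1$ coefficients as follows.

- For each block $m$, choose $s\in S$ with $s_h=-h_m$ for all $h\in H$ and $s_0=-\sigma_m$, where $\sigma$ is the pattern of $f$. All coordinates of $a$ in block $m$ have coefficient $s_\tau$ in $b_\tau$.
- Each $u_h$ has coefficient $1$ in all heavy functions, and its coefficients in the light functions sum to $-W(|H|-1)$.
- The coefficient of $v_s$ in $b_\tau$ is $s_\tau$.

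Define the *anchors* $\phi_0=b_0+2f$ and $\phi_\tau=b_\tau$ for $\tau\ne0$. For a constraint $g_i$ with pattern $h$, define
$$\psi_i=\phi_h+2g_i-2u_h .$$
All coefficients of the functions $\phi_\tau$ and $\psi_i$ are $\pm1$, and
$$\sum_\tau\mu_\tau\phi_\tau=2f+W\sum_hu_h.\tag{3}$$
Since $S$ spans $\mu^\perp$, for any $(a,u)$ we can choose $v$ so that the anchors take any prescribed values consistent with (3). We only prescribe values bounded by a constant independent of $V$, so a constant $V$ suffices.

*Points.* Let $r_0$ be a constant that exceeds the absolute values of all these functions on $Y$. Each such function $\chi$ is minimized at a vertex $y_\chi$ of $Y$, and $\chi(y)=\chi(y_\chi)+\|y-y_\chi\|_1$ on $Y$. Add one new coordinate for each $\chi$, with unit vector $\mathbf e_\chi$. The instance $P$ consists of the distinct points
$$p_\chi=\big(y_\chi,\ (r_0+\chi(y_\chi))\,\mathbf e_\chi\big).$$
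Given a center $c=(y',z)$, let $y=(a,u,v)$ be the coordinatewise projection of $y'$ onto $Y$, and let $Z=\|z\|_1$. Then
$$\|c-p_\chi\|_1=r_0+\chi(y)+\|y'-y\|_1+\zeta_\chi,\qquad\text{where } Z-2|z_\chi|\le\zeta_\chi\le Z.\tag{4}$$
Averaging over the anchors with weights $\mu_\tau/\Gamma\le1/4$ gives
$$\frac1\Gamma\sum_\tau\mu_\tau\|c-p_{\phi_\tau}\|_1\ge r_0+\frac{2f(a)+W\sum_hu_h}{\Gamma}+\frac Z2.\tag{5}$$
Moving half of the weight of $\phi_h$ to a function $\psi_i$ of pattern $h$ replaces the term $Wu_h$ by $Wg_i(a)$. Hence, if $Q_I$ consists of all the anchor points and the points $p_{\psi_i}$ with $i\in I$, then
$$\operatorname{cost}(c,Q_I)\ge r_0+\frac{2f(a)+W\rho_I(a)}\Gamma.\tag{6}$$
In the other direction, taking $u=0$ and $z=0$ and making all anchors equal shows that
$$\operatorname{opt}(Q_I)\le r_0+\frac{2f(a')}\Gamma\qquad\text{whenever }a'\in X\text{ and }\rho_I(a')=0.\tag{7}$$

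*Irreducibility.* We have $\operatorname{opt}(P)\le2r_0$. Set $\epsilon=1/(2r_0\Gamma)$, and let $c$ be a $(1+\epsilon)$-center of $P$. By (7),
$$\operatorname{cost}(c,P)\le r_0+(2U+1)/\Gamma.\tag{8}$$
Then (6) gives $\rho_{\rm all}(a)\le E/W\le\xi$. It suffices to show that $\operatorname{cost}(c,Q)\ge\operatorname{opt}(Q)+2w/\Gamma$ for every nonempty $Q\subsetneq P$, since $\epsilon w\operatorname{opt}(Q)\le w/\Gamma$. If $Q$ contains all the anchor points, this follows from (6), (2) and (7), using $W\ge8$.

Suppose instead that $Q$ omits the anchor of index $\tau^*$. Let $\delta_\tau\ge0$ be the amount by which $\|c-p_{\phi_\tau}\|_1$ falls short of the right-hand side of (8). By (5),
$$\sum_\tau\mu_\tau\delta_\tau+W\sum_hu_h+\Gamma Z/2\le E.$$
So every anchor point is at distance at least $r_0-E$ from $c$, and $u_h,Z\le E/8$. By (4), every other point is at distance at least $r_0-E-2U-E/2$. Thus $\operatorname{cost}(c,Q)\ge r_0-2E$.

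We now exhibit a center of cost at most $r_0-m$ for $Q$, where $m=2E+1$. Take $a=0$ and $z=0$. Take $u=0$, except that $u_{\tau^*}=\kappa$ if $\tau^*$ is heavy. Choose $v$ so that $\phi_\tau=-m$ for all $\tau\ne\tau^*$. Every $\psi_i$ whose pattern is not $\tau^*$ is then at most $-m$. If its pattern is $\tau^*$, then (3) gives
$$\psi_i\le\phi_{\tau^*}-2\kappa\le\frac{2U+\Gamma m}{W}-\kappa\le-m$$
for sufficiently large $\kappa$. Hence $\operatorname{cost}(c,Q)\ge\operatorname{opt}(Q)+1$. ◀

### 2.2 Construction of a rigid program

The starting point is to maximize $a_0$ subject to $2a_{i-1}\le a_i$ for $i\in[N]$ and $a_N\le0$, over a bounded domain. If constraint $i$ is the first one omitted, an optimal solution makes $a_{i-1}$ a positive constant. In contrast, $a_{i-1}$ is at most a small number in any solution that nearly satisfies all the constraints. This gives rigidity, but only with an exponentially small gap $w$.

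To obtain a polynomial gap, we use about $n$ *stages*, each with a doubling chain of length about $\log_2n$. Roughly, stage $j$ enforces $t_j\ge t_{j-1}$ for variables of size $1/n$ whose sum is minimized. The end of chain $j-1$ is tied to a slowly decaying weighted sum of the variables of chain $j$. As a result, an omission anywhere in stage $j$ can be turned into an inverse-polynomial gain in the objective.

**Parameters.** Fix integers $M\ge2$ and $K\ge6$, and set
$$L=MK,\qquad\theta=2^{-L},\qquad n=2^L-1.$$
Partition $[L]$ into the groups $G_k=\{M(k-1)+1,\dots,Mk\}$, and put $\omega_i=2^{1-k}$ for $i\in G_k$. For $l\le i$ we have $\omega_l\le2^{1+(i-l)/2}\omega_i$, and therefore
$$\sum_{l\le i}\omega_l2^l\le7\omega_i2^i,\qquad\beta:=\theta\sum_{l\le L}\omega_l2^l\le\frac14.\tag{9}$$

**Variables.** The *narrow* variables are $t_0,\dots,t_n\in[0,2\theta]$ and $t_*\in[0,1]$. All assignments below respect these ranges. The *wide* variables are $x^\pm_{j,i}$ for $0\le j\le n$ and $i\in[L]$, and $y^\pm_{j,k}$ for $j\in[n]$ and $k\in[K]$. As an exception, $y^-_{j,K}$ is not a separate variable and stands for $-y^+_{j,K}$. We use the abbreviations
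$$\begin{aligned}
\Delta_0&=\theta+t_*-t_0,&\Delta_j&=t_{j-1}-t_j&&(j\ge1),\\
e_{j,0}&=\Delta_j,&e_{j,i}&=x^+_{j,i}+x^-_{j,i}&&(i\ge1),\\
s_{j,0}&=e_{j-1,L},&s_{j,k}&=y^+_{j,k}+y^-_{j,k}&&(k\ge1).
\end{aligned}$$
In particular, $s_{j,K}=0$. Variables come in pairs so that doubling can be expressed with $\pm1$ coefficients.

**Constraints.** Stage $j$ requires the following expressions to be nonpositive:
$$\begin{aligned}
h^\pm_{j,k}&=s_{j,k-1}+\sum_{i\in G_k}e_{j,i}-y^\pm_{j,k}&&(k\in[K],\text{ only for }j\ge1),\\
g^\pm_{j,i}&=e_{j,i-1}-x^\pm_{j,i}-b^\pm_{j,i}&&(i\in[L]).
\end{aligned}$$
Here $b^\pm_{j,i}=h^\pm_{j,k}$ if $j\ge1$ and $i=M(k-1)$ for some $2\le k\le K$, and $b^\pm_{j,i}=0$ otherwise. Since $M(k-1)$ precedes $G_k$, no variable occurs twice in a constraint. Thus all nonzero coefficients are $\pm1$. We say that $h^\pm_{j,k}$, and $g^\pm_{j,i}$ for $i\in G_k$, have *rank* $k$.

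For $g,h,b$, a symbol without a superscript denotes the average of its two signed versions. Telescoping gives, for every assignment,
$$2^{-i}e_{j,i}=\Delta_j-\sum_{l\le i}2^{1-l}(g_{j,l}+b_{j,l}),\tag{10}$$
$$e_{j-1,L}=\sum_{k\le K}2^{1-k}h_{j,k}-\sum_{i\le L}\omega_ie_{j,i}\qquad(j\ge1).\tag{11}$$
Sums over levels $i,l$ and ranks $k$ start at $1$.

▶ **Fact 2.3.** *Fix $j\ge1$ and the $x$-variables. Any values of the $h^\pm_{j,k}$ that satisfy (11) are attained by some choice of the $y^\pm_{j,k}$. The absolute values of these variables sum to $O(\sum_{i\in[L]}|e_{j,i}|+\sum_{k,\pm}|h^\pm_{j,k}|)$.*

**Proof.** Starting from $s_{j,K}=0$, put
$$s_{j,k-1}=\tfrac12s_{j,k}+h_{j,k}-\sum_{i\in G_k}e_{j,i},\qquad y^\pm_{j,k}=\tfrac12s_{j,k}+h_{j,k}-h^\pm_{j,k}.$$
Equation (11) says exactly that the resulting $s_{j,0}$ equals $e_{j-1,L}$. The bound follows from the factor $\frac12$ in the recursion. ◀

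Our provisional objective is $F=\sum_{j=0}^nt_j-t_*$, which lies in $[-1,2]$. Setting $t_0=\dots=t_n=\theta$ and all other variables to zero satisfies every constraint and gives $F=1$.

▶ **Lemma 2.4.** *There is an absolute constant $R_0$ such that for every $M\ge2$ and $R\ge1$ there is $\xi\in(0,\frac1{16}]$ with the following property for all $K\ge6$. For every proper subset $I$ of the constraints, there is an assignment $a^I$ such that:*

- *$a^I$ satisfies $I$, and its wide variables have $\ell_1$ norm at most $R_0$; and*
- *every assignment $a$ with wide variables in $[-R,R]$ and $\rho_{\rm all}(a)\le\xi$ satisfies*
$$F(a)+6n^2\rho_I(a)\ge F(a^I)+\theta2^{-K}/8.$$

### 2.3 Proof of Lemma 2.4

Choose a positive integer $J$, and then $\xi>0$, such that
$$4RM2^{-J}\le\tfrac1{16},\qquad(2+2^{MJ+5})\xi\le\tfrac1{16}.$$
Fix $I$ and $a$ as in the lemma, and write $\rho=\rho_I(a)$. We first bound what $a$ can gain from the omissions in one stage.

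▷ **Claim 2.5.** Let $j\in[n]$ and $r\in[K]$, and put $\omega=2^{1-r}$. If $I$ contains all constraints of stage $j$ of rank less than $r$, then $a$ satisfies
$$\theta e_{j-1,L}\le2\rho+t_j+\theta\omega/8.$$

*Proof.* The first sum in (11) is at most $2\rho+2\omega\xi$. Let $i_0=M(r-1)$. For $l<i_0$ we have $g_{j,l}+b_{j,l}\le2\rho$, and for every $l$ this expression is at most $2\xi$. By (10),
$$e_{j,i}\ge2^i(\Delta_j-4\rho)-8\xi\,2^{i-i_0}\,\mathbb 1_{\{i\ge i_0\}}.$$
Use this bound in (11) for $i\le i_0+MJ$. For larger $i$ use $e_{j,i}\ge-2R$; the weights $\omega_i$ of these indices sum to at most $2M2^{-J}\omega$. Since $\omega_i\le2\omega$ for $i\ge i_0$, we obtain
$$\theta e_{j-1,L}\le2\theta\rho+\beta'(4\rho-\Delta_j)+\theta\omega\big((2+2^{MJ+5})\xi+4RM2^{-J}\big)$$
for some $0\le\beta'\le\beta$. The claim follows from $\beta\le\frac14$ and $-\Delta_j\le t_j$. ◁

Let $j$ be the first stage with a constraint outside $I$. In the constructions of $a^I$ below, all unspecified variables are zero.

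**The case $j=0$.** Let $i$ be the least index for which some $g^\sigma_{0,i}$ is omitted, where $\sigma\in\{+,-\}$. Define $a^I$ by $t_*=2^{-i}-\theta$, so that $\Delta_0=2^{-i}$, and
$$x^\pm_{0,l}=2^{l-1-i}\quad(l<i),\qquad x^{-\sigma}_{0,i}=\tfrac12,\qquad x^\sigma_{0,i}=-\tfrac12.$$
Only $g^\sigma_{0,i}$ is violated, and $F(a^I)=\theta-2^{-i}$.

For $a$, apply (10) to stage $0$, and Claim 2.5 to stage $1$ with $r=1$. This gives
$$\Delta_0\le\theta e_{0,L}+2\rho+4\xi2^{-i}\le4\rho+t_1+\theta/8+2^{-i}/4.$$
Hence $F(a)\ge\theta-\Delta_0+t_1\ge F(a^I)+\theta/2-4\rho$, as required.

**A lower bound on $F(a)$ when $j\ge1$.** Let $r$ be the least rank of an omitted constraint of stage $j$, and put $\omega=2^{1-r}$. For every stage $m<j$, equation (10) gives $e_{m,i}\ge2^i(\Delta_m-4\rho)$. In particular, $\Delta_m\le\theta e_{m,L}+4\rho$. For $1\le m<j$, substituting the former bound into (11) gives $\theta e_{m-1,L}\le2\rho-\beta\Delta_m$. Together with Claim 2.5, these yield
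$$\Delta_m+\beta\Delta_{m+1}\le6\rho\quad(0\le m\le j-2),\qquad\Delta_{j-1}\le6\rho+t_j+\theta\omega/8.\tag{12}$$

Define $\lambda_0=j$ and $\lambda_m=j-m-\beta\lambda_{m-1}$ for $1\le m<j$. By induction, $(j-m)/2\le\lambda_m\le j-m$. Since $t_m=\theta+t_*-(\Delta_0+\dots+\Delta_m)$, every assignment satisfies
$$\sum_{m=0}^{j-1}t_m-t_*=j\theta+(j-1)t_*-\sum_{m=0}^{j-2}\lambda_m(\Delta_m+\beta\Delta_{m+1})-\lambda_{j-1}\Delta_{j-1}.\tag{13}$$
Now $F(a)$ is at least the left-hand side plus $t_j$. Using (12), $\lambda_{j-1}\le1$ and $\sum_m\lambda_m\le n^2$, we get
$$F(a)\ge j\theta-6n^2\rho-\lambda_{j-1}\theta\omega/8.\tag{14}$$

**The assignment $a^I$ before stage $j$.** Let $\pi=\sum_{m=0}^{j-1}(-\beta)^m\in[\frac34,1]$. We will choose a number $z\in[\omega/4,1/\pi]$. Set $t_*=t_j=\dots=t_n=0$, and determine $t_0,\dots,t_{j-1}$ by
$$\Delta_m=(-\beta)^{j-1-m}\theta z\qquad(0\le m<j).$$
Then $t_{j-1}=\theta(1-\pi z)\in[0,\theta]$, and $|t_m-\theta|\le\beta\theta z\le\theta/3$ for $m<j-1$. So the narrow variables are in range. By (13),
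$$F(a^I)=j\theta-\lambda_{j-1}\theta z.$$
Comparing with (14) gives a gap of at least $\lambda_{j-1}\theta\omega/8\ge\theta2^{-K}/8$. It remains to choose $z$ and the wide variables so that $I$ is satisfied.

For $m<j$ put $x^\pm_{m,i}=2^{i-1}\Delta_m$, so that $e_{m,i}=2^i\Delta_m$. For $1\le m<j$, the relation $\Delta_{m-1}=-\beta\Delta_m$ shows that (11) holds with all $h^\pm_{m,k}=0$. Fact 2.3 supplies the $y$-variables. All constraints before stage $j$ now hold with equality, and $e_{j-1,L}=z$. The wide variables of stage $m$ have $\ell_1$ norm $O(\beta^{j-1-m})$, for a total of $O(1)$.

**The assignment $a^I$ in stage $j$.** Suppose first that some $h^\sigma_{j,1}$ is omitted. Take $z=1/\pi$, so that $\Delta_j=0$, and set $y^{-\sigma}_{j,1}=z$ and $y^\sigma_{j,1}=-z$. All other constraints of stage $j$ hold with equality.

Otherwise take $z=\omega/4$, and write $\Delta=\Delta_j\in[0,\theta]$. Fix an omitted constraint of rank $r$. It has one of two forms.

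1. It is $g^\sigma_{j,i}$ with $i\in G_r$. Here $\omega_i=\omega$, and we put $\nu=0$.
2. It is $h^\sigma_{j,r}$ with $r\ge2$. Here we put $i=M(r-1)$, so that $\omega_i=2\omega$, and $\nu=\omega/2$.

Define
$$A=\frac{z+\Delta\sum_{l\le i}\omega_l2^l}{\omega_i+\nu}.$$
By (9), $A\le8$. We also have $A\ge2^i\Delta$. This is immediate in case 1. In case 2 we have $i\ge2$, so the sum is at least $\frac32\omega_i2^i$, while the denominator is $\frac54\omega_i$.

Set $x^\pm_{j,l}=2^{l-1}\Delta$ for $l\le i$, and then subtract $A$ from $x^\sigma_{j,i}$. Prescribe all $h^\pm_{j,k}$ to be zero, except that $h^\sigma_{j,r}=A$ in case 2. The right-hand side of (11) equals
$$\nu A-\Delta\sum_{l\le i}\omega_l2^l+\omega_iA=z,$$
so Fact 2.3 supplies the $y$-variables. The wide variables of stage $j$ have $\ell_1$ norm $O(1)$.

We check the $g$-constraints of this stage. For $l\le i$ they hold with equality, except for the omitted constraint $g^\sigma_{j,i}$ in case 1. (In case 2, the term $b^\sigma_{j,i}=A$ cancels the change in $x^\sigma_{j,i}$.) If $i<L$, then $g^\pm_{j,i+1}=e_{j,i}=2^i\Delta-A\le0$. The remaining ones are zero.

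**Later stages.** In every case $e_{j,L}\le0$. Thus, if $j<n$, then $h^\pm_{j+1,1}=e_{j,L}\le0$. These two expressions are not used in any $b$-term, so all other constraints of later stages are zero. This completes the proof of Lemma 2.4. ◀

### 2.4 Proof of Theorem 1.3

Two steps remain. We reduce the coefficient $6n^2$ in Lemma 2.4 to a constant, and we represent the wide variables on a box of constant total side length. Fix $M\ge2$ with $1/M<\gamma$. Put $R=R_0+16$, and take $\xi$ from Lemma 2.4.

**Scaling the objective.** Let $L'=2L+3$, so that $2^{L'}\ge6n^2$. Add wide variables $v_0$ and $v^\pm_i$ for $i\in[L']$, and write $v_i=v_i^++v_i^-$. Add the constraints
$$q^\pm_i=v_{i-1}-v^\pm_i\le0\quad(i\in[L']),\qquad q_*=v_{L'}+F-1\le0,$$
and take the objective $f=-v_0$. The feasible assignment with $F=1$ remains feasible when the new variables are zero. With $q_i=(q_i^++q_i^-)/2$, we have
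$$v_0=\sum_{i\le L'}2^{1-i}q_i+2^{-L'}(q_*+1-F).\tag{15}$$
We verify (2) with $w=2^{-3L-K-6}$, for assignments $a$ with wide variables in $[-R,R]$.

Suppose that $I$ contains all the new constraints. Extend the assignment $a^I$ of Lemma 2.4 so that they hold with equality. By (15) and the lemma,
$$f(a)\ge-3\rho_I(a)+2^{-L'}(F(a)-1)\ge f(a^I)+w-4\rho_I(a).$$

Suppose next that $I$ omits a new constraint. Let $i$ be the least index for which some $q_i^\sigma$ is omitted, and let $i=L'$ if $q_*$ is the only new constraint omitted. Start from the feasible assignment with $F=1$, and set $v_0=8\cdot2^{-i}$ and $v^\pm_l=2^{l-1}v_0$ for $l\le i$. If $q^\sigma_i$ is omitted, negate $v^\sigma_i$. The resulting assignment $a^I$ satisfies $I$. On the other hand, (15) shows that $a$ has
$$v_0\le2\rho_I(a)+4\xi2^{-i}+2^{-L'}(\xi+2)\le2\rho_I(a)+3\cdot2^{-i},$$
which implies (2).

In both cases the new variables of $a^I$ have $\ell_1$ norm at most $16$. Hence all its wide variables together have $\ell_1$ norm at most $R$.

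**Representing the wide variables.** Each constraint contains $O(M)$ wide variables, and each wide variable occurs in $O(1)$ constraints. Color the wide variables greedily with $O(M)$ colors, so that no constraint contains two of the same color.

For a color class of size $m$, take a Sylvester–Hadamard matrix of order $D'$ with $m<D'\le2m$. Assign a distinct nonconstant row $H_x$ to each variable $x$ of the class. Introduce a block of coordinates $c\in[-2R/D',2R/D']^{D'}$, and substitute
$$x=\sum_{l:\,H_x(l)=1}c_l .$$
Every point of this box gives values in $[-R,R]$. Conversely, any values with $\sum_x|x|\le R$ are attained at the point $c=\frac2{D'}\sum_xxH_x$ of the box, by orthogonality. So the substituted program is $(\xi,w)$-rigid.

Place the narrow variables in three more blocks: the $t_j$ with even $j$, the $t_j$ with odd $j$, and $t_*$. The program is now $(B,U)$-signed with $B,U=O(M)$. It has $N=\Theta(L2^L)$ constraints and $O(N)$ coordinates.

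**Choosing the dimension.** Lemma 2.2 gives an $(\epsilon,\epsilon w)$-irreducible set of at least $N$ points in dimension $\Theta_M(N)$, where $\epsilon$ depends only on $M$. Given a large $d$, choose the largest $K$ for which this dimension is at most $d$. Increasing $K$ by one multiplies $N$ by $O_M(1)$, so $N=\Omega_M(d)$. Padding the points with zero coordinates preserves irreducibility. Finally, $2^L\le d$, and hence
$$\epsilon w\ge\tfrac{\epsilon}{64}\,d^{-3-1/M}\ge d^{-3-\gamma}$$
for sufficiently large $d$. ◀

## 3 Weak ϵ-coresets in ℓ_p for p close to 1

Throughout this section, $\delta=p-1$.

### 3.1 Lower bound of $(p-1)^{-1/3+\gamma}$

**Proof of Theorem 1.4(a).** Take $\epsilon$ and $P$ from Theorem 1.3, in dimension $d=\lfloor\delta^{-1/(3+2\gamma)}\rfloor$. Since $\|x\|_p\le\|x\|_1\le d^\delta\|x\|_p$, an $\alpha$-center of any set in $\ell_p^d$ is a $d^\delta\alpha$-center of that set in $\ell_1^d$. For sufficiently small $\delta$,
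$$d^\delta\le1+d^{-3-\gamma}\qquad\text{and}\qquad d^\delta(1+\epsilon/2)\le1+\epsilon.$$
If a proper subset of $P$ were a weak $(\epsilon/2)$-coreset in $\ell_p$, its optimal center would contradict the irreducibility of $P$. So every such coreset has size $|P|=\Omega_\gamma(d)$, which is at least $\delta^{-1/3+\gamma}$ for small $\delta$. ◀

### 3.2 Upper bound of $O((p-1)^{-2/3}\epsilon^{-4/3})$

We first approximate the value, at a rate that does not deteriorate as $p\to1$. We then add violated points one at a time.

▶ **Lemma 3.1.** *Let $1<p\le3/2$. For every finite nonempty $P\subset\ell_p^d$ and every integer $m\ge1$, some $Q\subseteq P$ of size at most $m$ satisfies $\operatorname{opt}(Q)^p\ge(1-54/\sqrt m)\operatorname{opt}(P)^p$.*

**Proof.** By the minimax theorem, there is a random point $X$ of $P$ with $\min_c\mathbb E\|X-c\|_p^p=\operatorname{opt}(P)^p$. Let $Q$ consist of independent copies $X_1,\dots,X_m$. Then $\operatorname{opt}(Q)^p\ge\min_c\frac1m\sum_j\|X_j-c\|_p^p$. Both minima split over the coordinates. It therefore suffices to prove, for a finitely supported real $X$, that
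$$\mathbb E\min_c\frac1m\sum_j|X_j-c|^p\ge\Big(1-\frac{54}{\sqrt m}\Big)\min_c\mathbb E|X-c|^p.\tag{16}$$
We may assume that $X$ is not constant. Translate and scale it so that the minimum on the right is attained at $0$ and equals $1$. In particular, $\mathbb E|X|\le1$.

Let $\psi(t)=\operatorname{sgn}(t)|t|^\delta$, and put $D(c)=\frac1m\sum_j\psi(c-X_j)$ and $h(c)=\mathbb ED(c)$. The empirical objective has derivative $pD(c)$, and $h(c)\ge0$ for $c\ge0$. Its minimum over $c\ge0$ is below its value at $0$ by at most $p\int_0^\infty D(c)_-\,dc$, where $D_-=\max\{-D,0\}$.

For $0\le c\le4$, the inequality $2\delta\le1$ gives $\mathbb E\psi(c-X)^2\le1+\mathbb E|c-X|\le6$. Hence
$$\mathbb ED(c)_-\le\mathbb E|D(c)-h(c)|\le\sqrt{6/m}.$$

For $c\ge4$, use the elementary bound $|\psi(1-u)-1|\le2\min\{|u|,|u|^\delta\}$ with $u=X/c$. It gives $h(c)\ge c^\delta(1-2/c)\ge c^\delta/2$ and
$$\operatorname{Var}D(c)\le\frac{4c^{2\delta}}m\,\mathbb E\min\{|X/c|^2,|X/c|^{2\delta}\}.$$
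Since $D_-\le(D-h)^2/(4h)$,
$$\int_4^\infty\mathbb ED(c)_-\,dc\le\frac2m\,\mathbb E\int_0^\infty c^\delta\min\{|X/c|^2,|X/c|^{2\delta}\}\,dc=\frac2m\cdot\frac{2\,\mathbb E|X|^p}{1-\delta}\le\frac8m.$$
The same estimates apply to $c\le0$. The expected empirical objective at $0$ is $1$, and the total expected loss is at most $2p(4\sqrt{6/m}+8/m)\le54/\sqrt m$. This proves (16). ◀

**Proof of Theorem 1.4(b).** We use the inequality of Ball, Carlen and Lieb [2]: for $1<p\le2$,
$$\tfrac12\big(\|x+y\|_p^2+\|x-y\|_p^2\big)\ge\|x\|_p^2+(p-1)\|y\|_p^2.\tag{17}$$
Suppose that $Q$ has optimal center $c$ and radius $r>0$, and is not a weak $\epsilon$-coreset. Add a point of $P$ at distance more than $(1+\epsilon)r$ from $c$. Let $c'$ and $r'$ be the new optimal center and radius.

If $\|c-c'\|_p<\epsilon r/2$, then $r'\ge(1+\epsilon/2)r$. Otherwise, choose $q\in Q$ at distance at least $r$ from $(c+c')/2$. Applying (17) with $x=(c+c')/2-q$ and $y=(c-c')/2$ gives $\frac12(r^2+r'^2)\ge r^2+\delta\epsilon^2r^2/16$. In both cases $r'^2\ge(1+\delta\epsilon^2/8)r^2$, so the logarithm of the radius grows by $\Omega(\delta\epsilon^2)$.

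Assume $\operatorname{opt}(P)>0$, as otherwise one point suffices. Start from the set of Lemma 3.1 with $m\ge108^2$. It satisfies $\ln(\operatorname{opt}(P)/\operatorname{opt}(Q))=O(1/\sqrt m)$, so the process stops at a weak $\epsilon$-coreset of size
$$m+O\Big(\frac1{\delta\epsilon^2\sqrt m}\Big).$$
Taking $m=\Theta((\delta\epsilon^2)^{-2/3})$ proves the bound. ◀

## 4 Weak ϵ-coresets in ℓ₁ when the optimum is unique

### 4.1 Lower bound of $(1-\epsilon)d$

**Proof of Theorem 1.5(a).** Let $P=\{\pm1\}^d$. For every $c$ we have $\operatorname{cost}(c,P)=d+\|c\|_1$, so the origin is the unique optimal center. For nonempty $Q\subseteq P$, the optimal centers of $Q$ inside the cube form the nonempty polytope
$$\{c\in[-1,1]^d:\ d-\langle q,c\rangle\le\operatorname{opt}(Q)\text{ for all }q\in Q\}.$$
At a vertex $c$ of this polytope, $d$ linearly independent inequalities are tight, and at most $|Q|$ of them come from $Q$. So at least $d-|Q|$ coordinates of $c$ are $\pm1$, and $\operatorname{cost}(c,P)\ge2d-|Q|$. If $Q$ is a weak $\epsilon$-coreset, this cost is at most $(1+\epsilon)d$. ◀

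### 4.2 Lower bound of $(2-o(1))d$

**Proof of Theorem 1.5(b).** Let $H_1,\dots,H_D$ be the rows of a Hadamard matrix of order $D=d-2\ge2$. Let $P$ consist of the $2D$ points
$$p^\sigma=(\sigma H_1/D,\ 0,\ \sigma/2),\qquad q_k^\sigma=(\sigma H_k/D,\ 1/2,\ 0)\qquad(\sigma=\pm1,\ 2\le k\le D).$$
Every optimal center lies in the bounding box of $P$. For a point $(a,u,v)$ of this box, put $\alpha_k=\langle H_k,a\rangle$. Its distances to $p^\sigma$ and $q_k^\sigma$ are, respectively,
$$\tfrac32+u-\sigma(\alpha_1+v)\qquad\text{and}\qquad\tfrac32-u+|v|-\sigma\alpha_k.$$
The pair $p^{\pm1}$ has radius $3/2$, and cost $3/2$ on this pair forces $u=0$ and $\alpha_1=-v$. The other points then force $v=0$ and $\alpha_k=0$ for $k\ge2$. So the origin is the unique optimal center, and $\operatorname{opt}(P)=3/2$.

Let $Q$ be a nonempty proper subset. If it omits $p^\sigma$, the center $(-\sigma H_1/D,1/2,0)$ shows that $\operatorname{opt}(Q)\le1$. Then (1) fails for every $\epsilon<1/2$. Otherwise $Q$ contains both points $p^{\pm1}$ and omits some $q_k^\sigma$. The center $(-\sigma H_k/D,0,0)$ is then optimal for $Q$, and its distance to the omitted point is $5/2=\frac53\operatorname{opt}(Q)$. Again (1) fails.

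For general $d$, Paley's construction [9] gives a Hadamard matrix of order $q+1$ for every prime $q\equiv3\pmod4$. By the prime number theorem for arithmetic progressions, there is such an order $D\le d-2$ with $D=(1-o(1))d$. Padding with zero coordinates preserves both the uniqueness of the optimum and the argument above. ◀
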